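# Query Evaluation in P2P Systems without Fixpoint Iteration: A Dichotomy, an Algorithm, and Consequences for Logarithmic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the constraint languages for which a network of peers can answer queries with short messages and without iterating to a fixpoint. Each peer holds private constraints from a fixed finite language over a finite domain. The language includes equality and constants, the peers share $n$ terms, and local computation is not charged.

If the language cannot simulate the Horn rule $x\wedge y\to z$, then every query can be answered deterministically in a constant number of rounds, with each peer sending polynomially many bits in $n$ per object. Neither bound depends on the number of peers or on the size of their sources. For every other language, polynomial communication requires $\Omega(n/\log n)$ rounds, even for two peers using randomness.

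The algorithm also applies to the centralized case. For a language of bounded width that cannot simulate the Horn rule, constraint satisfaction is in NL. It is in L if the language also has Hagemann–Mitschke polymorphisms. These are the complexity-theoretic forms of two conjectures of Larose and Tesson. We do not prove their Datalog forms.

## 1 Introduction

Suppose that several peers describe the same objects. Each has its own terms and its own rules, and a few terms occur in the rules of more than one peer. A query must be answered with respect to all the rules together.

Meghini, Tzitzikas and Analyti [19] study this situation for taxonomies, whose rules have the form $\mathtt{Animal}\wedge\mathtt{Flying}\preceq\mathtt{Bird}$. They emphasize that their procedure does not iterate until a fixpoint is reached. In exchange, it may send exponentially many messages, along long chains of calls. They also examine which changes to the rule language preserve efficiency.

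This suggests a general question. For which rule languages can the peers finish in a *fixed* number of rounds, with messages of length polynomial in the number $n$ of shared terms? Forward chaining uses short messages but many rounds. Alternatively, each peer can announce everything its rules imply about the shared terms. That takes one round, but the announcement is always short only for the languages with few subpowers [6].

We answer the question for all finite languages over a finite domain that contain equality and constants, without charging for local computation. In this paper,

- we give a protocol with constantly many rounds and polynomial communication for every language that cannot simulate taxonomies (Theorem 1(a));
- we show that every other language needs $\Omega(n/\log n)$ rounds for polynomial communication, so the taxonomies of [19] are the only obstruction (Theorem 1(b));
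- we show that the constant number of rounds cannot be bounded independently of the language (Theorem 1(c));
- we use the same algorithm to place constraint satisfaction in NL for every language of bounded width that cannot simulate taxonomies, and in L if the language also has Hagemann–Mitschke polymorphisms (Theorem 2).

The algorithm builds on a reduction of Maróti [18]. Instead of looking for a common model, the peers first look for operations that preserve all their sets of models. This auxiliary problem always has a trivial solution, which can be used as a parameter to produce additional closure operations. When taxonomies cannot be simulated, these make the auxiliary problem strictly simpler. Its solutions then allow the peers to shrink many domains at once.

Section 2 collects the algebraic background. Section 3 defines sources and characterizes the languages that simulate taxonomies. Section 4 presents the protocol and the lower bounds, and Section 5 treats the centralized case. Section 6 discusses related work and Section 7 concludes.

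## 2 Background

All algebras in this paper are finite and *idempotent*, that is, $f(x,\dots,x)=x$ for all their operations. An *operation* of an algebra means any composition of basic operations and projections. We reserve the word *term* for the vocabulary of a source. We write $\mathrm{Sg}\,X$ for the subalgebra generated by $X$. By idempotence, singletons are subalgebras, and

$$\mathrm{Sg}(X\times Y)=\mathrm{Sg}\,X\times\mathrm{Sg}\,Y.\tag{1}$$

A *polymorphism* of a set of relations is an operation that preserves each of them when applied coordinatewise. An identity is *linear* if each side is a variable, or one operation symbol applied to variables.

An operation $f$ is a *cube operation* if, for each position $i$, it satisfies an identity $f(\bar z)=x$ in which $\bar z$ is a tuple of the variables $x,y$ with $z_i=y$.

A *blocker* of an algebra is a pair $(P,Q)$ of subalgebras, with $\emptyset\ne P\subsetneq Q$, such that every operation $f$ has a position $i$ for which

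$$f(\bar q)\in P\quad\text{whenever all entries of }\bar q\text{ are in }Q\text{ and }q_i\in P.$$

We call such a position *dominant* for $(P,Q)$.

We use three known facts.

**Fact 1** ([7, 12]). A non-empty relation is definable from a set of relations on a finite domain by conjunction, equality and existential quantification if and only if all their polymorphisms preserve it.

**Fact 2** ([17]). A finite idempotent algebra has a cube operation if and only if it has no blocker.

**Fact 3** ([6]). If a finite algebra $M$ has a cube operation, then $M^n$ has at most $2^{\pi(n)}$ subalgebras, for a polynomial $\pi$ depending on $M$.

## 3 Information sources

### 3.1 The model

**Definition 1 (Language).** A *language* $\Gamma$ is a finite set of relations on a finite set $A$, with $|A|\ge2$, that contains equality and all singleton unary relations. We write $\mathbf A$ for the algebra of all its polymorphisms. □

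The algebra $\mathbf A$ is idempotent. A *constraint* is an expression $\rho(\tau_1,\dots,\tau_k)$, where $\rho\in\Gamma$ and the $\tau_i$ are terms. $\mathrm{CSP}(\Gamma)$ is the problem of deciding whether a set of constraints is satisfied by some assignment of values in $A$ to its terms.

**Definition 2 (Information source).** A *source* over $\Gamma$ consists of a finite set $T$ of terms, a finite set of constraints on $T$, and a finite set $\mathit{Obj}$ of objects. Each object has an *index*, which is a partial map from $T$ to $A$. A *model for* an object is a map $T\to A$ that extends its index and satisfies the constraints. □

**Definition 3 (Answer).** A *query* is a pair $(\tau,E)$ with $\tau\in T$ and $E\subseteq A$. Its *answer* is the set of objects all of whose models give $\tau$ a value in $E$. □

The sources of [19] are obtained with $A=\{0,1\}$, the relation $x\wedge y\to z$, and $E=\{1\}$. Longer conjunctions are written with auxiliary terms.

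An object is in the answer exactly when, for each $c\notin E$, the constraints together with its index and $\tau=c$ are unsatisfiable. Conversely, taking $E=\emptyset$ turns a satisfiability test into a query. It therefore suffices to study satisfiability.

### 3.2 Languages that simulate taxonomies

**Definition 4 (Simulation).** $\Gamma$ *simulates taxonomies* if, for some $q\ge1$, there are a set $B\subseteq A^q$, tuples $\mathbf 1\in B$ and $\mathbf 0\in A^q\setminus B$, and a subalgebra $H$ of $(\mathbf A^q)^3$ such that:

1. $H$ contains every triple over $\{\mathbf 0,\mathbf 1\}$ other than $(\mathbf 1,\mathbf 1,\mathbf 0)$;
2. if $(u,v,z)\in H$ and $u,v\in B$, then $z\in B$. □

Such a language can encode any set of rules $x\wedge y\to z$ together with unit constraints. Replace each Boolean term by $q$ terms, each rule by $H$ (using Fact 1), and the constants by $\mathbf 0$ and $\mathbf 1$. Condition 1 preserves satisfiability. Condition 2 forces every term derived by forward chaining into $B$, and so preserves unsatisfiability. In particular, $\mathrm{CSP}(\Gamma)$ is then P-hard.

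The other languages are characterized by linear identities.

**Definition 5 (Chain).** A *chain* is a sequence of binary operations $t_0,\dots,t_m$ with $t_0(x,y)=x$, such that for each $i\ge1$ there are a 4-ary operation $w_i$ and indices $j,l<i$ with

$$w_i(x,y,x,y)=t_j(x,y),\qquad w_i(x,x,y,y)=t_l(x,y),\qquad w_i(x,y,y,y)=t_i(x,y).$$

The chain is *complete* if $t_m(x,y)=y$. □

**Proposition 1.** *$\mathbf A$ has a complete chain if and only if $\Gamma$ does not simulate taxonomies.*

*Proof.* Suppose that $\Gamma$ simulates taxonomies, and take any chain. Applying $w_i$ to the triples $(\mathbf 1,\mathbf 1,\mathbf 1)$, $(\mathbf 0,\mathbf 1,\mathbf 0)$, $(\mathbf 1,\mathbf 0,\mathbf 0)$, $(\mathbf 0,\mathbf 0,\mathbf 0)$ gives

$$\bigl(t_j(\mathbf 1,\mathbf 0),\ t_l(\mathbf 1,\mathbf 0),\ t_i(\mathbf 1,\mathbf 0)\bigr)\in H.$$

By induction, $t_i(\mathbf 1,\mathbf 0)\in B$ for all $i$. Hence the chain is not complete.

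Conversely, suppose that no chain is complete. Let $F$ be the set of binary operations of $\mathbf A$. It is a subalgebra of $\mathbf A^{A\times A}$ and contains the projections $x$ and $y$. Put

$$R=\mathrm{Sg}\{(x,x,x),\ (y,x,y),\ (x,y,y),\ (y,y,y)\}\subseteq F^3.$$

Let $B_0=\{x\}$, and let $B_{i+1}$ be the set of all $z$ such that $(u,v,z)\in R$ for some $u,v\in B_i$. These sets form an increasing sequence of subalgebras. Their union $B$ is therefore a subalgebra. It consists of the operations that occur in chains, so $y\notin B$. Note that $R$ satisfies condition 2 of Definition 4.

Call a pair $(b,c)\in F^2$ *good* if $R$ contains $(b,b,b)$, $(c,b,c)$, $(b,c,c)$ and $(c,c,c)$. The pair $(x,y)$ is good. Among the good pairs with $b\in B$ and $c\notin B$, choose one for which $\mathrm{Sg}\{b,c\}$ is smallest.

Write $u\sqsubseteq v$ if $(u,v)=(f(b,b,c),f(b,c,c))$ for some ternary operation $f$. This relation is the subalgebra generated by $(b,b)$, $(b,c)$ and $(c,c)$. Each of its pairs is good: apply $f$ to $(b,b,b)$, one of the four triples above, and $(c,c,c)$. Moreover, $b\sqsubseteq u$ for every $u\in\mathrm{Sg}\{b,c\}$. There are two cases.

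*Case 1: $u\sqsubseteq v$ and $v\in B$ always imply $u\in B$.* Take $\mathbf 1=b$ and $\mathbf 0=c$, and define

$$H(u,v,z)\iff\exists z'\ \bigl(R(u,v,z')\wedge z\sqsubseteq z'\bigr).$$

Both conditions of Definition 4 hold.

*Case 2: $u\sqsubseteq v$ for some $u\notin B$ and $v\in B$.* The pair $(b,u)$ is good, so minimality gives $c=t(b,u)$ for some binary operation $t$. Put $\mathbf 0=c$ and $\mathbf 1=t(b,v)\in B$. Then $\mathbf 0\sqsubseteq\mathbf 1$. Also $\mathbf 1\sqsubseteq\mathbf 0$, because $\mathbf 1\in\mathrm{Sg}\{b,c\}$, $b\sqsubseteq c$ and $c\sqsubseteq c$.

Thus $(\mathbf 1,\mathbf 0)$ and $(\mathbf 0,\mathbf 1)$ are both good. In particular, $R$ contains $(\mathbf 0,\mathbf 1,\mathbf 0)$ and $(\mathbf 0,\mathbf 1,\mathbf 1)$. Hence

$$H(u,v,z)\iff\exists z'\ \bigl(R(u,v,z')\wedge R(z',\mathbf 1,z)\bigr)$$

satisfies both conditions. □

The set $B$ in this proof is computable from $\Gamma$, so the property is decidable.

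**Example 1 (Stratified taxonomies).** Let $A=\{0,1\}^h$. Let $\Gamma_h$ consist of equality, the constants, and the relations

$$x[j]\wedge y[j+1]\to z[j+1]\qquad(1\le j<h),$$

where $x[j]$ is bit $j$ of $x$. For $1\le i\le h$, let $w_i(x_1,x_2,x_3,x_4)$ act

- as $x_1\wedge x_2\wedge x_3$ on the bits below $i$,
- as $x_1\wedge(x_2\vee x_3)$ on bit $i$, and
- as $x_1$ on the bits above $i$.

This is a polymorphism. Indeed, if it returns 1 on bit $j$, then every argument that it uses on bit $j+1$ has bit $j$ equal to 1, and monotonicity gives the implication. The bitwise operation $w_{h+1}=x_2\wedge x_3$ is also a polymorphism.

These operations witness a complete chain, in which $t_i$ is $x\wedge y$ on the first $i$ bits and $x$ on the others, and $t_{h+1}=y$. So $\Gamma_h$ does not simulate taxonomies. □

## 4 Networks of information sources

### 4.1 The model

**Definition 6 (Network).** A *network* is a collection of $p$ sources, called *peers*, over the same language and the same objects. A term is *shared* if it belongs to more than one peer. Satisfiability and answers refer to the union of all constraints and all indices. □

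An articulation in the sense of [19] is a constraint of one peer that mentions terms of another, and thereby makes them shared. All peers know the language, the objects and the list of the $n$ shared terms.

A protocol proceeds in *rounds*. In each round, every peer broadcasts one message, which may depend on its own source and on the messages of earlier rounds. We place no bound on local computation or on the size of a source. Randomized protocols may err with probability $1/3$.

**Theorem 1.**

(a) *If a language $\Gamma$ does not simulate taxonomies, then there are constants $r,c$ and a deterministic $r$-round protocol that decides the satisfiability of every network over $\Gamma$, with each peer sending $O(n^c)$ bits. Queries are answered in the same number of rounds with $O(|\mathit{Obj}|\,n^c)$ bits per peer. All constants depend only on $\Gamma$.*

(b) *If $\Gamma$ simulates taxonomies, then every randomized protocol for satisfiability that sends polynomially many bits in $n$ needs $\Omega(n/\log n)$ rounds, already for two peers.*

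(c) *For every $r$ there is a language that does not simulate taxonomies and for which every randomized $r$-round protocol sends $2^{\Omega(n)}$ bits, already for two peers.*

Sections 4.2–4.4 prove (a). Section 4.5 proves (b) and (c).

### 4.2 Foundations

The recursion requires different variables to range over different algebras.

**Definition 7 (Template).** A *template* $\mathcal A$ is a finite family of algebras, called *sorts*, with the same operation symbols and a common complete chain. An *operation* of $\mathcal A$ is a formal composition of these symbols, interpreted in every sort.

An *instance* gives each of $n$ variables $z$ a sort $D_z$, known to all peers, and gives each peer $j$ a possibly empty subalgebra $R_j$ of $\prod_zD_z$. A *solution* is an element of $\bigcap_jR_j$. □

Let $D$ be an algebra and let $e:D\to D$ be any map with $e\circ e=e$. The *retract* $e[D]$ has universe $e(D)$, and has a basic operation $e\circ f$ for every operation $f$ of $D$. It is idempotent. Every linear identity among the operations $f$ also holds among the operations $e\circ f$. In particular, complete chains and cube operations pass to retracts.

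**Definition 8 (Weight).** The *weight* of an algebra $D$ is $(0,0)$ if $D$ has no blocker. Otherwise it is the pair consisting of $|D|$ and the number of blockers of $D$. Weights are ordered lexicographically. The weight of a template is the largest weight of its sorts, and the sorts that attain it are its *top sorts*. □

**Lemma 1.** *Let $D'$ be the retract $e[D]$, possibly with further idempotent operations added. Then the weight of $D'$ is at most that of $D$. It is strictly smaller if $D$ has a blocker and either $e$ is not the identity or some blocker of $D$ is not a blocker of $D'$.*

*Proof.* If $D$ has no blocker, then neither has $D'$, by Fact 2. If $e$ is not the identity, then $|D'|<|D|$. If $e$ is the identity, then $D'$ has all the operations of $D$, so each of its blockers is a blocker of $D$. □

The next lemma is a pointwise form of the argument behind Fact 2 in [17].

**Lemma 2.** *Let $a\ne b$ be elements of an algebra $D$, and suppose that no blocker $(P,Q)$ has $b\in Q\setminus P$. Then there is an operation $f$ such that, for every position $i$, some tuple $\bar z$ over $\{a,b\}$ has $z_i=a$ and $f(\bar z)=b$.*

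*Proof.* Let $Q=\mathrm{Sg}\{a,b\}$. For $P\subseteq Q$, let $X_m(P)$ be the set of tuples in $Q^m$ with at least one entry in $P$. Write $b^m$ for the constant tuple. Call $P$ *avoiding* if $b^m\notin\mathrm{Sg}\,X_m(P)$ for every $m$.

Suppose that $\{a\}$ is avoiding, and extend it to a maximal avoiding set $P$. Then $b\notin P$, so $(P,Q)$ is not a blocker. Hence some operation, of arity $k$ say, has no dominant position. (If all operations had one, $P$ would also be a subalgebra.) For each $i$, choose a tuple in $Q^k$ whose $i$-th entry is in $P$ and whose image $c_i$ is outside $P$. The matrix with these tuples as rows has all its columns in $X_k(P)$. Therefore $(c_1,\dots,c_k)\in\mathrm{Sg}\,X_k(P)$.

By maximality, there is an $m$ with $b^m\in\mathrm{Sg}\,X_m(P\cup\{c_i\})$ for all $i$. A common $m$ is obtained by padding with $b$. Every tuple in $\prod_iX_m(P\cup\{c_i\})$ either has an entry in $P$, or contains $c_1,\dots,c_k$ in distinct positions. In both cases it belongs to $\mathrm{Sg}\,X_{km}(P)$, the second by idempotence. Now (1) gives $b^{km}\in\mathrm{Sg}\,X_{km}(P)$, a contradiction.

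So $b^m\in\mathrm{Sg}\,X_m(\{a\})$ for some $m$. By (1), every tuple in $X_m(\{a\})$ is generated by tuples over $\{a,b\}$ that contain $a$. Thus $b^m=f(\bar v_1,\dots,\bar v_k)$ for some operation $f$ and some such tuples. A coordinate at which $\bar v_i$ equals $a$ supplies the tuple $\bar z$ for position $i$. □

We now come to the one place where completeness of the chain is used. For a binary operation $\mu$, write $\mu_b$ for the map $y\mapsto\mu(b,y)$.

**Lemma 3.** *Let $\mathcal A$ be a template of non-zero weight. It has a binary operation $\nu$ and a 4-ary operation $g$ with the following properties.*

1. *For every sort $D$ and every $b\in D$, we have $\nu_b\circ\nu_b=\nu_b$. Moreover, $g(b,\cdot,\cdot,\cdot)$ takes its values in $\nu_b(D)$, and $g(b,y,y,y)=\nu_b(y)$.*
2. *For some top sort $D^*$ and some $c^*\in D^*$, the map $x\mapsto\nu(x,c^*)$ is not injective on $D^*$.*
3. *For every sort $D$ and every $b\in D$, let $D^{(b)}$ be the retract $\nu_b[D]$ with the additional operation $g(b,\cdot,\cdot,\cdot)$. Then the weight of $D^{(b)}$ is strictly smaller than that of $\mathcal A$.*

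*Proof.* For binary operations put $(\sigma*\mu)(x,y)=\sigma(x,\mu(x,y))$, so that $(\sigma*\mu)_b=\sigma_b\circ\mu_b$. Powers are taken with respect to $*$.

Call $\mu$ *active* if some top sort has a blocker $(P,Q)$ and an element $u\in Q\setminus P$ with $\mu_u(P)\subseteq P$. The second projection is active and the first is not. Powers of an active operation are active.

*Choice of $\nu$ and $g$.* Choose an active $\mu$ that minimizes

$$\sum_{D\in\mathcal A}\ \sum_{b\in D}|\mu_b(D)|.\tag{2}$$

Let $t_0,\dots,t_m$ be a complete chain. Let $i$ be the least index such that $\lambda=\sigma*t_i*\mu$ is active for some binary operation $\sigma$. Such an index exists, since for $i=m$ we may take $\sigma$ to be the second projection. It is positive, since $\sigma*t_0*\mu$ is the first projection.

Let $w_i$ and $j,l<i$ be as in Definition 5. Choose $N\ge1$ such that $\lambda_b^{2N}=\lambda_b^N$ for every element $b$ of every sort. Define

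$$\nu=\lambda^N,\qquad\kappa=\lambda^{2N-1}*\sigma,$$

$$g(x,y_1,y_2,y_3)=\kappa\Bigl(x,\ w_i\bigl(x,\ \mu(x,y_1),\ \mu(x,y_2),\ \mu(x,y_3)\bigr)\Bigr).$$

*Property 1.* We have $g(b,y,y,y)=\lambda_b^{2N}(y)=\nu_b(y)$. The image of $\kappa_b$ is contained in that of $\lambda_b^N=\nu_b$.

*Property 2.* The operation $\nu$ is active. Let $D^*$, $(P,Q)$ and $u$ witness this, and take $c^*\in P$. The map $x\mapsto\nu(x,c^*)$ sends $P\cup\{u\}$ into $P$, so it is not injective.

*Property 3.* By Lemma 1, we need only consider a top sort $D$ and an element $b$ for which $\nu_b$ is the identity. We must find a blocker of $D$ that is not a blocker of $D^{(b)}$. In this situation $\lambda_b$ is a permutation, and hence so is $\mu_b$.

We claim that $D$ has a blocker $(P,Q)$ with $b\in Q\setminus P$. Otherwise, take any $a\ne b$ in $D$ and an operation $f$ as in Lemma 2. Let $(P',Q')$ and $u$ witness that $\mu$ is active, possibly in another top sort. Choose a position of $f$ that is dominant for $(P',Q')$, and take the tuple $\bar z$ that Lemma 2 provides for this position. Replacing $b$ by $x$ and $a$ by $y$ in $f(\bar z)$ gives a binary operation $t$ with

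$$t_u(P')\subseteq P'\qquad\text{and}\qquad t_b(a)=b=t_b(b).$$

Thus $t*\mu$ is active. Passing from $\mu$ to $t*\mu$ increases no summand of (2). It decreases the summand of $b$, because $\mu_b$ is a permutation and $t_b$ is not. This contradicts the choice of $\mu$ and proves the claim.

Suppose that this $(P,Q)$ is still a blocker of $D^{(b)}$. Then one of the three positions of $g(b,\cdot,\cdot,\cdot)$ is dominant. By Definition 5,

$$g(b,y,b,y)=(\kappa*t_j*\mu)_b(y),\qquad g(b,b,y,y)=(\kappa*t_l*\mu)_b(y).$$

Each of the three positions holds $y$ in at least one of these expressions. Hence one of the two maps sends $P$ into $P$. Then $\kappa*t_j*\mu$ or $\kappa*t_l*\mu$ is active, with witness $u=b$. This contradicts the choice of $i$. □

### 4.3 Network query evaluation

Fix a template $\mathcal A$ of non-zero weight, and take $\nu$, $g$, $D^*$ and $c^*$ from Lemma 3. Let $d$ be the largest size of a sort. We use two further templates.

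- $\mathcal A^\sharp$ consists of all the algebras $D^{(b)}$. Its weight is smaller than that of $\mathcal A$.
- $\mathcal A^\flat$ consists of all retracts $e[D]$ of sorts of $\mathcal A$, except that $\mathrm{id}[D^*]$ is replaced by its proper non-empty subalgebras. By Lemma 1, it has smaller weight than $\mathcal A$, or the same weight and fewer top sorts.

We identify $\mathrm{id}[D]$ with $D$, as they have the same operations.

#### 4.3.1 The auxiliary instance

Let $R_1,\dots,R_p$ be an instance over $\mathcal A$. A *family* $\psi$ gives each variable $z$ a function $\psi_z:D_z\times D_z^d\to D_z$ such that $\psi_z(b,\bar u)\in\nu_b(D_z)$ for all $b$ and $\bar u$. We regard $\psi$ as an assignment to $O(n)$ new variables $(z,b,\bar u)$, where $(z,b,\bar u)$ has sort $D_z^{(b)}$.

A family acts coordinatewise on $d+1$ elements of $\prod_zD_z$. Let

$$R_j^\sharp=\{\psi\ :\ \psi(v,v_1,\dots,v_d)\in R_j\ \text{ for all }v,v_1,\dots,v_d\in R_j\}.$$

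Peer $j$ can compute this set without communication.

**Lemma 4.** *$R_1^\sharp,\dots,R_p^\sharp$ is an instance over $\mathcal A^\sharp$.*

*Proof.* For each basic operation of $\mathcal A^\sharp$ there is a single operation $f$ of $\mathcal A$ such that the basic operation acts on every $D^{(b)}$ as $f(b,\cdot,\dots,\cdot)$. Apply it to $\psi^1,\dots,\psi^k\in R_j^\sharp$. The resulting family maps $(v,\bar v)$ to $f(v,\psi^1(v,\bar v),\dots,\psi^k(v,\bar v))$. This lies in $R_j$ whenever $v$ and the entries of $\bar v$ do. □

For a variable $z$ of sort $D^*$, let $\Psi_z$ be the set of components $\psi_z$ of solutions $\psi$ of the auxiliary instance. Call $c\in D^*$ *admissible at $z$* if $\Psi_z$ is closed under substituting $c$ for any one of the last $d$ arguments. The substituted argument is kept as a dummy argument. Let $E_z$ be the subalgebra generated by the values admissible at $z$. Finally, let $\chi^*$ be the function on $D^*$ given by $\chi^*(b,\bar u)=\nu(b,c^*)$.

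**Lemma 5.** *Let $z$ have sort $D^*$.*

1. *Every solution $s$ of the original instance has $s_z\in E_z$.*
2. *If $E_z=D^*$, then $\chi^*\in\Psi_z$.*

*Proof.* Let $\psi$ solve the auxiliary instance, and substitute $s$ for one of its last $d$ arguments. The result is a family, and it preserves each $R_j$ because $s\in R_j$. So $s_z$ is admissible, which proves the first statement.

If $E_z=D^*$, then $c^*=f(c_1,\dots,c_d)$ for some operation $f$ and some admissible values $c_i$. Arity $d$ suffices because there are at most $d$ admissible values. The operation $\nu(x,f(y_1,\dots,y_d))$ of $\mathcal A$ preserves every $R_j$, so it defines a solution of the auxiliary instance. Its $z$-component therefore belongs to $\Psi_z$. Substituting $c_1,\dots,c_d$ one at a time, we remain in $\Psi_z$ and arrive at $\chi^*$. □

Thus, at each variable of sort $D^*$, the peers learn either a smaller domain or a way of collapsing the present one.

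#### 4.3.2 The procedure

The procedure $\mathrm{Solve}_{\mathcal A}$ returns a solution or the answer *none*. All choices are made in a fixed order, so all peers obtain the same result.

> **$\mathrm{Solve}_{\mathcal A}(R_1,\dots,R_p)$**
>
> 1. If $\mathcal A$ has weight $(0,0)$, each peer broadcasts the position of $R_j$ in the list of all subalgebras of $\prod_zD_z$. Return the first element of $\bigcap_jR_j$, or *none* if there is no such element.
> 2. In parallel, for every variable $z$ of sort $D^*$ and every possible $z$-component $\chi$ of a family, run $\mathrm{Solve}_{\mathcal A^\sharp}$ on the sets $\{\psi\in R_j^\sharp:\psi_z=\chi\}$. From the results compute all $\Psi_z$ and $E_z$. If some $E_z$ is empty, return *none*.
> 3. For each $z$ with $E_z=D^*$, take the family $\psi$ returned for $(z,\chi^*)$, and let $\varphi^z$ be the coordinatewise map $v\mapsto\psi(v,v,\dots,v)$. Let $\varphi$ be the composition of all these maps, or the identity if there are none. Put $e=\varphi^{d!}$.
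> 4. For each variable $z$, put $U_z=E_z$ if $z$ has sort $D^*$ and $e_z$ is the identity. Put $U_z=e_z[D_z]$ otherwise.
> 5. Return the result of $\mathrm{Solve}_{\mathcal A^\flat}$ on the sets $R_j\cap\prod_zU_z$.

### 4.4 Correctness and complexity

**Proposition 2.** *For every template $\mathcal A$, the procedure $\mathrm{Solve}_{\mathcal A}$ returns a solution if one exists, and returns none otherwise. It takes a constant number of rounds, and each peer sends polynomially many bits in $n$. The constant and the polynomial depend only on $\mathcal A$.*

*Proof.* We use induction on the weight of $\mathcal A$ and, for equal weights, on the number of top sorts.

*Base case.* A product of two algebras without blockers has no blocker. To see this, suppose that $(P,Q)$ is a blocker of the product. If $P$ and $Q$ have different first projections, these projections form a blocker of the first factor. Otherwise, take $(u,v)\in Q\setminus P$. The fibres of $P$ and $Q$ over $u$ then form a blocker of the second factor.

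So if the weight is $(0,0)$, the product $M$ of all sorts has a cube operation by Fact 2. The algebra $\prod_zD_z$ is a homomorphic image of $M^n$. By Fact 3, the messages of step 1 have polynomial length.

*Inductive step: the recursive calls are legitimate.* The sets in step 2 form instances over $\mathcal A^\sharp$, by Lemma 4 and because singletons are subalgebras. By induction, step 2 computes the sets $\Psi_z$ correctly. Lemma 5 justifies the answer *none* in step 2, and shows that the families needed in step 3 exist.

Each $\varphi^z$ maps every $R_j$ into itself, and hence so does $e$. Each component $e_z$ is the $d!$-th power of a map on at most $d$ points, so $e_z\circ e_z=e_z$.

Suppose that $E_z=D^*$. The $z$-component of $\varphi^z$ is $x\mapsto\nu(x,c^*)$, which is not injective by Lemma 3. A composition of self-maps of a finite set is injective only if all its factors are. Thus $e_z$ is not the identity. It follows that every $U_z$ is a sort of $\mathcal A^\flat$.

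The set $R_j\cap\prod_zU_z$ is closed under all the operations $e\circ f$, because $R_j$ is closed under $e$ and $f$, and each $E_z$ is closed under $f$. So step 5 receives an instance over $\mathcal A^\flat$.

*Inductive step: the result is correct.* Every solution of the instance in step 5 solves the original instance. Conversely, if $s$ solves the original instance, then so does $e(s)$. By Lemma 5, $e(s)\in\prod_zU_z$.

*Cost.* Only steps 2 and 5 communicate. Step 2 makes $O(n)$ parallel calls, each with $O(n)$ variables. Step 5 makes one call with $n$ variables. Writing $r$ for rounds and $\beta$ for bits per peer, we obtain

$$r_{\mathcal A}\le r_{\mathcal A^\sharp}+r_{\mathcal A^\flat},\qquad\beta_{\mathcal A}(n)\le O(n)\cdot\beta_{\mathcal A^\sharp}(O(n))+\beta_{\mathcal A^\flat}(n).$$

The stated bounds follow by induction. □

*Proof of Theorem 1(a).* By Proposition 1, $\{\mathbf A\}$ is a template. Let $R_j\subseteq A^n$ be the set of assignments to the shared terms that extend to satisfy the constraints of peer $j$. By Fact 1 it is a subalgebra of $\mathbf A^n$. The peers have disjoint sets of private terms, so the network is satisfiable exactly when $\bigcap_jR_j\ne\emptyset$. Apply Proposition 2.

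For a query, the at most $|A|\,|\mathit{Obj}|$ satisfiability tests of Section 3.1 run in parallel. □

### 4.5 Lower bounds

In the *pointer chasing* problem, two parties hold functions $f_0$ and $f_1$ from $\{0,1\}^\ell$ to itself. Let $v_0$ be a fixed string, and let $v_{i+1}=f_{i\bmod2}(v_i)$. The parties must find the last bit of $v_k$. There is an absolute constant $\gamma>0$ such that every randomized protocol with fewer than $k$ alternating messages sends at least $\gamma2^\ell/k^2-k\ell$ bits [20, 21].

*Proof of Theorem 1(b) and (c).* Introduce shared Boolean terms $(i,j,\alpha)$, for $0\le i\le k$, $1\le j\le\ell$ and $\alpha\in\{0,1\}$. The term $(i,j,\alpha)$ says that bit $j$ of $v_i$ is $\alpha$. For each $i<k$, each string $v$ and each $j'\le\ell$, peer $i\bmod2$ holds the rule

$$\bigwedge_{j}\,(i,j,v[j])\ \to\ \bigl(i+1,\ j',\ f_{i\bmod2}(v)[j']\bigr).$$

The terms describing $v_0$ are set to 1, and $(k,\ell,1)$ is set to 0. Forward chaining derives exactly the terms that describe $v_0,\dots,v_k$. Hence the network is unsatisfiable exactly when the last bit of $v_k$ is 1.

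Write each rule $x_1\wedge\dots\wedge x_\ell\to z$ as the rules $x_j\wedge y_{j-1}\to y_j$, for $1\le j\le\ell$. Here $y_0,\dots,y_{\ell-1}$ are fresh private terms, $y_0$ is set to 1, and $y_\ell$ is $z$.

A two-peer protocol with $r$ rounds can be carried out with $r+1$ alternating messages. We therefore take $k=r+2$.

For (b), encode this network as in Section 3.2. With $n$ shared terms we can take $\ell=\lfloor n/(2q(r+3))\rfloor$. If $r\le n$ and the communication is polynomial in $n$, the pointer chasing bound forces $\ell=O(\log n)$. Thus $r=\Omega(n/\log n)$.

For (c), use the language $\Gamma_{k+1}$ of Example 1. Read the term $(i,j,\alpha)$ from bit $i+1$ of its value. Read the private terms of a rule leading from stage $i$ to stage $i+1$ from bit $i+2$. Encode the constants by the all-zero and all-one strings. Every rule $x_j\wedge y_{j-1}\to y_j$ is then a constraint of $\Gamma_{k+1}$, and satisfiability is unchanged. Since $r$ is fixed, $\ell=\Omega(n)$, and the bound is $2^{\Omega(n)}$. □

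## 5 Centralized evaluation in logarithmic space

We now treat each constraint of an instance of $\mathrm{CSP}(\Gamma)$ as a peer. Because constraints have bounded arity, the local work in steps 2–5 becomes trivial. Only the base case needs a new implementation.

A language has *bounded width* if local consistency checking decides its satisfiability problem. *Hagemann–Mitschke operations* are ternary operations $p_1,\dots,p_k$ with

$$p_1(x,y,y)=x,\qquad p_i(x,x,y)=p_{i+1}(x,y,y)\ \ (i<k),\qquad p_k(x,x,y)=y.$$

A *near-unanimity* operation has arity at least three and returns $x$ whenever all but at most one of its arguments equal $x$.

**Theorem 2.** *Let $\Gamma$ be a language of bounded width that does not simulate taxonomies. Then $\mathrm{CSP}(\Gamma)$ is in NL. If $\Gamma$ also has Hagemann–Mitschke polymorphisms, then $\mathrm{CSP}(\Gamma)$ is in L.*

The proof uses three more known facts.

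**Fact 4** ([3, 15, 6]). There is a fixed finite set of linear identities, characterizing congruence meet-semidistributivity, that the polymorphisms of every language of bounded width satisfy. A finite idempotent algebra that satisfies them and has a cube operation has a near-unanimity operation.

**Fact 5.** If a language has a near-unanimity polymorphism, its CSP is in NL [4]. If it also has Hagemann–Mitschke polymorphisms, its CSP is in L [4, 14, 11].

**Fact 6** ([22, Section 3.7]). Let $E$ be a finite idempotent algebra with a near-unanimity operation and $|E|\ge2$. There is a non-empty set $\mathcal S$ of proper non-empty subalgebras of $E$ with the following properties. Let $R$ be a subalgebra of $E^k$ that projects onto $E$ in every coordinate, and let $B_1,\dots,B_k\in\mathcal S$.

1. Every one-coordinate projection of $\{v\in R:v_i\in B_i\}$ belongs to $\mathcal S\cup\{E\}$.
2. If $R\cap\prod_iB_i=\emptyset$, then two of the conditions $v_i\in B_i$ are already incompatible in $R$.

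In the terminology of [22], $\mathcal S$ consists of the nontrivial strong subuniverses of one type, with the central type chosen whenever it occurs. Some type occurs because a near-unanimity operation excludes nontrivial affine quotients and nontrivial projective subuniverses.

*Proof of Theorem 2.* Let $\mathcal K$ be NL for the first statement and L for the second. Call a function *easy* if it is computable in logarithmic space with an oracle in $\mathcal K$. Easy functions are closed under composition, and under application to polynomially many inputs in parallel. An easy decision problem belongs to $\mathcal K$; for NL this follows from closure under complement.

Linear identities pass to retracts and subalgebras. Hence every template reached by the recursion of $\mathrm{Solve}_{\{\mathbf A\}}$ satisfies the identities of Fact 4. For the second statement it also satisfies the Hagemann–Mitschke identities.

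Fix such a template and a bound $\ell$. Consider instances given as lists of constraints, each a subalgebra of a product of at most $\ell$ sorts. We show that returning a solution, or *none*, is easy. We follow the induction of Proposition 2.

*Inductive step.* If a constraint involves at most $\ell$ variables, the corresponding auxiliary constraint involves at most $\ell d^{\,d+1}$ variables and is found in a fixed table. So all the instances of step 2 can be written in logarithmic space.

From their answers, each $E_z$ is obtained by table lookup. Each $e_z$ is obtained by scanning at most $n$ maps on a set of bounded size. The instance of step 5 is again written constraint by constraint. Thus the procedure is a composition of a fixed number of easy functions.

*Base case: decision.* The product $M$ of the sorts has a cube operation, and so it has a near-unanimity operation by Fact 4. Pulling the constraints back along the projections $M\to D_z$ gives an equisatisfiable instance over a fixed language on $M$. By Fact 5, satisfiability is in $\mathcal K$. This remains true when variables are restricted to subalgebras. In particular, the projections of the solution set onto one or two variables are easy to compute.

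*Base case: search.* Let the solution set $H$ be non-empty. If all its one-variable projections are singletons, they give the solution. Otherwise let $E$ be a largest such projection, regarded as a subalgebra of its sort. Let $Z$ be the set of variables of that sort whose projection is $E$. We shall restrict all variables in $Z$ at once to proper subalgebras, while keeping a solution.

Take $\mathcal S$ from Fact 6. For $z\in Z$ and $B\in\mathcal S$, put $H(z,B)=\{s\in H:s_z\in B\}$. Inclusion between two such sets is determined by the projections onto two variables.

Order these sets first by the number of pairs $(z',B')$ for which they contain $H(z',B')$. Break ties by the first pair $(z',B')$ that defines the same set. This gives an easy total order $\le$ on the distinct sets, and it extends inclusion. For each $z\in Z$, choose $B_z\in\mathcal S$ so that $H(z,B_z)$ is greatest.

Suppose that no solution satisfies all the conditions $s_z\in B_z$. By Fact 6, some $H(z,B_z)$ and $H(z',B_{z'})$ are disjoint. The projection $B'$ of $H(z,B_z)$ onto $z'$ is then disjoint from $B_{z'}$, so it belongs to $\mathcal S$ by Fact 6. Consequently

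$$H(z,B_z)\ \le\ H(z',B')\ <\ H(z',B_{z'}).$$

Exchanging $z$ and $z'$ gives the opposite strict inequality, a contradiction.

We may therefore add all these conditions. Afterwards $E$ never occurs as a projection again. There are only constantly many subalgebras of sorts, so constantly many repetitions produce a solution. □

If a language has no Hagemann–Mitschke polymorphisms, its CSP is NL-hard [16]. Together with the P-hardness noted in Section 3.2, this gives a complete classification for bounded width.

**Corollary 1.** *For every language $\Gamma$ of bounded width, $\mathrm{CSP}(\Gamma)$ is in L, is NL-complete, or is P-complete.* □

## 6 Related work

**Peer-to-peer reasoning.** Our model extends that of Meghini, Tzitzikas and Analyti [19] from taxonomies to arbitrary finite languages. Adjiman et al. [1] give distributed algorithms for propositional theories with shared variables. These works provide procedures for particular languages, whereas Theorem 1 classifies the languages. Part (b) also shows that no protocol for the taxonomies of [19] can combine a constant number of rounds with communication polynomial in the number of shared terms. Butti and Dalmau [9] prove a dichotomy in a different distributed model, where anonymous agents each control one variable or one constraint.

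**Few subpowers.** The one-round protocol in step 1 is an immediate consequence of the work of Berman et al. [6]. Blockers, and the argument of Lemma 2, are due to Marković, Maróti and McKenzie [17]. Theorem 1(c) shows that constantly many rounds cover strictly more languages than one round does.

**Retractions.** The idea of solving an auxiliary instance with domains $\nu(b,D)$, and using its solution to retract the original instance, is Maróti's [18]. It is also an ingredient of Bulatov's proof of the CSP dichotomy [8]. Maróti's reduction has two hypotheses: no map $\nu(b,\cdot)$ is surjective, and the elements $c$ for which $\nu(\cdot,c)$ is surjective generate a proper subalgebra.

Our two main steps remove these hypotheses. Lemma 3 allows surjective maps when there is a complete chain, since the auxiliary algebra then loses a blocker even if it loses no element. Lemma 5 dispenses with the second hypothesis by using auxiliary operations of higher arity.

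**The dividing line.** Definition 4 describes a pp-construction of Horn satisfiability in the sense of [5]. The languages that admit no such construction are those whose varieties omit the unary and semilattice types of Hobby and McKenzie [13, 16]. So the class is a classical one, and Proposition 1 only supplies identities for it in the form we need. The lower bounds are direct applications of pointer chasing [20, 21].

**Logarithmic space.** Allender et al. [2] classified the Boolean languages within P. Larose and Tesson [16] proved the corresponding hardness results for arbitrary finite domains. They conjectured that the two classes in Theorem 2 are captured by linear Datalog and by symmetric Datalog, and hence lie in NL and in L.

The closest positive results we know are those for majority polymorphisms by Dalmau and Krokhin [10], and for near-unanimity polymorphisms by Barto, Kozik and Willard [4]. Kazda [14] reduced the second Datalog conjecture to the first. Theorem 2 uses the near-unanimity case as its base, and obtains the conjectured complexity bounds for both classes in full.

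## 7 Conclusions

For finite languages with equality and constants, queries can be answered in constantly many rounds with polynomial communication exactly when taxonomies cannot be simulated. In all other cases, polynomial communication needs an almost linear number of rounds. The protocol reduces the problem, in a bounded number of stages, to languages with few subpowers. For languages of bounded width, the same reduction yields membership in NL, and in L when Hagemann–Mitschke polymorphisms exist.

Several questions remain. The degree of our polynomial depends on the language, and we have not tried to optimize it. We have not bounded the local work of a peer that has many private terms. Finally, the algorithm of Section 5 makes choices that depend on an ordering of its input, so it does not by itself give a linear or symmetric Datalog program.
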